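# Domain-Size Aware Markov Logic Is Markov Logic Plus Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational models are often trained on small domains and applied to large ones. For Markov Logic Networks (MLNs) this transfer can fail badly. Mittal, Bhardwaj, Gogate and Singla proposed to repair it by dividing each weight by a factor that grows with the domain. The resulting Domain-size Aware MLNs (DA-MLNs) have been analyzed only for a few small formulas. Our first result determines their expressive power. When hidden predicates are allowed, DA-MLNs define exactly the distributions obtained by drawing a world from a standard MLN and flipping every ground atom independently with a fixed probability. The equivalence holds up to a factor $1+o(1)$ in the probability of every world, so it covers all queries and all evidence. We deduce that the large-domain limits of DA-MLNs are exactly the projective families whose conditional probabilities stay away from 0 and 1, and that convergence of a marginal is undecidable. Our second result shows that no other scaling is well behaved on all formulas. We give one formula, with predicates of arity at most two, for which every sequence of nonnegative weights either makes a marginal oscillate or leaves the model asymptotically uniform.

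## 1 Introduction

Statistical relational models describe populations of every size with one finite template. In Markov Logic [19] the template is a list of weighted formulas. A weight learned on one population, however, can mean something quite different on another.

The usual example is $w: sick(x)\Rightarrow epidemic$. For every $w>0$, the probability of an epidemic tends to 1 as the population grows. Mittal et al. [17] introduced DA-MLNs, which divide the weight of a formula by the largest number of its groundings that share one of its atoms. The limit then becomes $1/(1+e^{-w/2})$. They call such a marginal *well behaved*: its limit is not extreme and depends on the weight. They proved this for several short formulas. They asked what happens for general models, whether another scaling would be better, and whether the loss of accuracy on large domains can be removed altogether.

We make two contributions. The first is an exact description of what the scaling does. We allow hidden predicates, which are summed out.

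* **DA-MLNs are noisy MLNs** (Theorem 1). Every standard MLN followed by independent noise is asymptotically a DA-MLN, and every DA-MLN arises in this way. The same class is obtained by adding noise to polynomial-time sampling programs that may reject.
* **All limits** (Theorem 2). A family of distributions is the limit of a DA-MLN if and only if it is projective and non-extreme. For each visible vocabulary, a single list of formulas produces all these limits.

DA-MLNs can therefore represent every efficiently generated noisy data source with weights that do not change with the domain. They also inherit every irregularity of standard MLNs that survives noise. In particular, one cannot decide whether a marginal converges.

The second contribution concerns all other scalings.

* **No re-parameterization works for every formula** (Theorem 3). For one explicit formula and one atom $Q$, any sequence of nonnegative weights that makes $P(Q)$ converge also makes the whole distribution approach the uniform one in total variation.

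After related work and background, Section 4 treats standard MLNs and Section 5 treats DA-MLNs. Section 6 discusses evidence and Section 7 discusses other scalings.

## 2 Related Work

Poole et al. [18] and Mittal et al. [17] computed limits for single clauses. The latter found weight-independent limits such as $2/3$. Corollary 1 identifies all constants that occur in this way.

Jain et al. [11] let the weights be learned functions of the domain size. Kuželka et al. [15] transfer a model between sizes by matching formula statistics. Chen et al. [4] bound the discrepancy between sizes in terms of the variance of the parameters.

Weitkämper [23] showed that some atoms of a DA-MLN have weight-independent limits, and argued that a different recalibration is unlikely to help. Koponen [14] notes that no rescaling is known which always keeps the weights relevant. Tousinejad and Koponen [22] analyze Boolean combinations of $P(x)$, $P(y)$ and $R(x,y)$. In that class a quantified sentence can fail to converge, while scaling by $1/n$ gives a 0-1 law. These are the closest earlier results. They concern particular formulas under particular scalings.

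Jaeger and Schulte [10] characterized projective families through exchangeable arrays. Malhotra and Serafini [16] characterized the projective two-variable MLNs. We determine which projective families are limits of MLNs and of DA-MLNs.

Our proofs borrow several techniques.

* Encoding a machine by formulas goes back to Fagin [5]. Such encodings underlie lower bounds for lifted inference [2, 9].
* Using a large ferromagnetic block as one variable is familiar from Simon and Griffiths [20] and Sly [21].
* Equation (5) is a Kirkwood–Salsburg equation for a lattice gas, as in Gallavotti and Miracle-Solé [7]. We solve it with the random walk of von Neumann and Ulam [6].
* Proposition 6 adapts a conditional independence argument of Aldous [1] and Kallenberg [12, Lemma 1.3].
* Theorem 3 uses a discontinuous phase transition of the kind known from exponential random graphs [3].

## 3 Background

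A vocabulary is a finite set of predicates, some of which may be propositional. Formulas are Boolean combinations of atoms whose arguments are variables. We use no quantifiers, constants, function symbols or equality. All variables range over $[n]=\{1,\dots,n\}$, with $n\ge2$. A *world* assigns a truth value to every ground atom. The *spin* of a true statement is $+1$, and that of a false statement is $-1$.

**Definition 1. (MLN and DA-MLN [19, 17])** Let $\{(F_i,w_i)\}$ be a finite list of formulas with real weights. Let $N_i(\omega)$ be the number of groundings of $F_i$ that are true in $\omega$. The list defines an MLN $M$ and a DA-MLN $D$, with distributions

$$P_{M,n}(\omega)\propto\exp\Big(\sum_i w_iN_i(\omega)\Big),\qquad P_{D,n}(\omega)\propto\exp\Big(\sum_i \frac{w_i}{s_i}N_i(\omega)\Big).\tag{1}$$

An atom occurrence in $F_i$ has $n^k$ *connections* if exactly $k$ variables of $F_i$ do not appear in it. The *scaling-down factor* $s_i$ is the largest of these numbers.

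Negating a formula changes the sign of its weight and leaves $s_i$ unchanged, so negative weights are only a convenience. If $F_i$ has $d_i$ atom occurrences, a ground atom lies in at most $d_is_i$ of its groundings. In a DA-MLN, the scaled weights of the ground formulas containing a given ground atom therefore have total absolute value at most

$$B=\sum_i d_i|w_i|.\tag{2}$$

We fix a visible vocabulary $\sigma$. A model may use further hidden predicates, and $P|_\sigma$ denotes its marginal on $\sigma$. Total variation distance is written $d_{TV}$.

**Definition 2. (Limits)** Let $\nu=(\nu_k)_{k\ge1}$, where $\nu_k$ is a distribution on $\sigma$-worlds over $[k]$.

* A model *converges to* $\nu$ if, for every $k$, the law of the $\sigma$-world induced on $[k]$ tends to $\nu_k$ as $n\to\infty$.
* $\nu$ is *projective* if each $\nu_k$ is invariant under relabeling and is the marginal of $\nu_{k+1}$.
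* $\nu$ is *non-extreme* if there is $\varepsilon>0$ such that $\nu_k(\omega)\ge\varepsilon\nu_k(\omega')$ for all $k$ and all $\omega,\omega'$ that differ in one ground atom.
* $\nu$ is *limit-computable* if an algorithm produces rational vectors $q_{k,j}$ with $q_{k,j}\to\nu_k$ as $j\to\infty$.

Non-extremeness says that the probability of an atom stays uniformly away from 0 and 1 under all finite evidence about other atoms.

We use one standard binomial estimate. Let $u$ be the mean of $L$ independent uniform spins, and let $t$ be a possible value of $u$. Then

$$\frac{e^{-LI(t)}}{L+1}\le\Pr(u=t)\le e^{-LI(t)},\tag{3}$$

where

$$I(t)=\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t)\ \ge\ \tfrac{t^2}2+\tfrac{t^4}{12}.$$

Constants in $O(\cdot)$ may depend on the model, but never on $n$ or on the world.

## 4 Characterizing the Limits of MLNs

### 4.1 Motivation

Adding an idle variable to a formula multiplies its effective weight by $n$. A standard MLN can therefore rank its formulas so that each one overrides all later ones. We use such a ranking to make the model order its own domain and then run a program.

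### 4.2 Programming an MLN

**Definition 3. (Sampler)** A *sampler* is a Turing machine that, given $n$, runs in time polynomial in $n$ and either rejects or outputs a $\sigma$-world over $[n]$. It may toss fair coins. It may also toss coins of bias $e^{\theta_i}/(1+e^{\theta_i})$, for finitely many fixed reals $\theta_1,\dots,\theta_q$. For each $n$, it must produce an output with positive probability.

Let $\lambda_n$ be the law of the output, conditioned on not rejecting, after a uniformly random relabeling of $[n]$. We call the sequence $(\lambda_n)$ *samplable*.

The probability of producing an output may be exponentially small.

**Proposition 1.** *For every sampler and every integer $c$, there is an MLN $M$ with*

$$d_{TV}(P_{M,n}|_\sigma,\lambda_n)\le e^{-n^c}$$

*for all large $n$. It has unit clauses of weights $\theta_1,\dots,\theta_q$, and eight further formulas whose weights may be any positive numbers. The formulas can be computed from the machine, its time bound and $c$.*

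**Proof:** For a large enough $k$, exceeding the arities in $\sigma$, we may regard the sampler as a deterministic one-tape machine with $n^k$ cells that halts in fewer than $n^k$ steps. Initially the first $n$ cells are marked, and each cell holds one coin toss of each kind. At the end, the truth table of each $R\in\sigma$ stands at the start of its own track. A halted machine keeps its configuration.

Consider the following formulas, in which $\preceq$ is an ordinary binary predicate.

* $G_1$: $\ x\preceq y\ \vee\ y\preceq x$.
* $G_2$: $\ (x\preceq y\wedge y\preceq z)\Rightarrow x\preceq z$.
* $G_3$: $\ \neg(x\preceq y)$.
* $G_4$: the conjunction of $Next(x,y)\Rightarrow\big(\neg(y\preceq x)\wedge(z\preceq x\vee y\preceq z)\big)$, $\ First(x)\Rightarrow x\preceq y$ and $Last(x)\Rightarrow y\preceq x$.
* $G_5,G_6,G_7$: the atoms $Next(x,y)$, $First(x)$ and $Last(x)$.

Let $V_j$ count the false groundings of $G_j$, and minimize $(V_1,\dots,V_7)$ lexicographically. The first two formulas make $\preceq$ a total preorder. The third removes ties, so $\preceq$ is a linear order. The fourth confines $Next$, $First$ and $Last$ to the successor relation and the two endpoints. The last three make them equal to these relations.

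In such a world, equality, the first and last $k$-tuples, and the lexicographic successor on $k$-tuples all have quantifier-free definitions.

Add $k$-ary predicates $U_0,\dots,U_q$ for the coins, with $U_0$ the fair one. Add a predicate $Cell_\gamma(\bar t,\bar p)$ of arity $2k$ for each possible cell content $\gamma$. A content consists of a tape symbol and, if the head is present, the state. Let $G_8$ be the conjunction of the usual tableau conditions [5, 8]:

1. Each pair $(\bar t,\bar p)$ has exactly one content.
2. The first row is the initial tape, with coins $U_i(\bar p)$.
3. Each later cell is obtained from the at most three cells above it by the transition table.
4. The last row has no rejecting state.
5. For $R\in\sigma$, the atom $R(\bar x)$ agrees with track $R$ of cell $(\text{first},\dots,\text{first},\bar x)$ in the last row.

The tuples involved are named by premises built from $\preceq$, $First$, $Last$ and $Next$, so $G_8$ is quantifier-free.

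Call a world *optimal* if it minimizes $(V_1,\dots,V_8)$ lexicographically. Optimal worlds are in bijection with pairs consisting of a linear order and a non-rejecting sequence of coin tosses.

Now conjoin $G_j$ with tautologies in $(9-j)p$ fresh variables. This multiplies $V_j$ by $n^{(9-j)p}$. Give these eight formulas any positive weights, and give $U_i(\bar x)$ weight $\theta_i$ for $i\ge1$. Choose $p$ larger than $c$, than $2k$, and than the number of variables in every $G_j$.

On the eight padded formulas, a non-optimal world loses $\Omega(n^p)$ in the exponent compared with an optimal one, because the first index at which they differ dominates all later ones. There are $\exp(O(n^{2k}))$ worlds, and the unit clauses contribute $O(n^k)$. Hence the non-optimal worlds have total probability at most $e^{-n^c}$ for large $n$.

Conditioned on optimality, the order is uniform. The coins, read along the order, are independent of it and have their product law conditioned on not rejecting. The $\sigma$-world then has law $\lambda_n$. ∎

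### 4.3 The Possible Limits

**Proposition 2.** *The limits of MLNs are exactly the projective families. One list of formulas, depending only on $\sigma$, produces all of them as its weights vary. A projective family is the limit of an MLN with computable weights if and only if it is limit-computable.*

**Proof:** Every limit is projective, because (1) is invariant under relabeling. If the weights are computable, we can approximate the marginals at every finite size, so the limit is limit-computable.

Conversely, let $\nu$ be projective. For a distribution $\pi$ on worlds over $[j]$, let $\pi^{(k)}$ be the law of the world induced on $k$ distinct random elements. Choose $m_j$ computably so that $2^{m_j}$ is at least $j$ times the number of worlds over $[j]$. Round $\nu_j$ to a distribution $\pi_j$ whose probabilities are multiples of $2^{-m_j}$. This can be done with $\|\pi_j-\nu_j\|_1\le1/j$, so

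$$\pi_j^{(k)}\to\nu_k\quad\text{for every }k.\tag{4}$$

If $\nu$ is limit-computable, choose $\pi_j$ instead by exhaustive search over the same grid, minimizing

$$\sum_{k\le j}2^{-k}\min\big(1,\|\pi^{(k)}-q_{k,j}\|_1\big).$$

The rounding of $\nu_j$ shows that the minimum tends to 0. Thus (4) again holds, and the sequence $(\pi_j)$ is computable.

Write each $\pi_j$ as a list of $2^{m_j}$ equally likely worlds. Concatenate self-delimiting codes of these lists into a bit string $b_1b_2\cdots$, and put

$$p=\sum_{i\ge1}(1+b_i)4^{-i}.$$

The fractional part of $4^tp$ always lies in $[1/3,2/3]$. So an estimate of $p$ with error less than $4^{-t}/3$ determines the first $t$ bits. For $t=\lfloor\frac14\log_4n\rfloor$, we obtain such an estimate from $n$ tosses of a coin of bias $p$, with probability $1-o(1)$.

The sampler reads these $t$ bits and takes the last complete list $\pi_j$. It draws a world $\omega$ from that list. It then makes $R(a_1,\dots,a_r)$ true exactly when $R$ holds in $\omega$ of the residues of $a_1,\dots,a_r$ modulo $j$. If the bits contain no complete list, it outputs a fixed world.

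When the bits are read correctly, $j\to\infty$ and $j\le t$. The residues of $k$ distinct random elements of $[n]$ are then within $o(1)$, in total variation, of $k$ distinct random elements of $[j]$. By (4) and Proposition 1, the resulting MLN converges to $\nu$. Only the weight $\log(p/(1-p))$ depends on $\nu$, and it is computable when $(\pi_j)$ is. ∎

**Corollary 1.** *Let $Q$ be propositional. A number $x\in[0,1]$ equals $\lim_n P_{M,n}(Q)$ for some list of formulas and all positive weights if and only if $x$ is the limit of a computable sequence of rationals.*

**Proof:** For necessity, set all weights to 1. For sufficiency, let the sampler generate the sequence for $n$ steps. It takes the last term produced (or 0 if there is none), clips it to $[0,1]$, rounds it to $n$ bits, and makes $Q$ true with that probability. It uses only fair coins, so Proposition 1 applies with all positive weights. ∎

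## 5 Characterizing DA-MLNs

### 5.1 Intuition

By (2), no single ground atom of a DA-MLN can be forced to take a value. A large block of atoms can still be forced to have a clear majority, and the scaling hardly restricts how such majorities interact. An entire standard MLN can run on the majorities, while the visible atoms read them with errors.

Conversely, (2) leaves some randomness in every atom. We show that a fixed amount of independent randomness can be removed from all atoms at once, whatever the weights are.

### 5.2 Definitions and Main Theorem

**Definition 4. (Noise)** For $0<\eta<1/2$, the distribution $T_\eta\lambda$ is obtained by drawing a world from $\lambda$ and flipping each ground atom independently with probability $\eta$.

The linear map $T_\eta$ is invertible. It commutes with relabeling and with taking marginals.

**Definition 5. (Asymptotic equality)** For strictly positive distributions, $\mu_n\approx\mu_n'$ means that $\max_\omega|\log\mu_n(\omega)-\log\mu'_n(\omega)|\to0$.

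This relation is preserved by marginals and by $T_\eta$.

**Theorem 1.** *For distributions $\mu_n$ on $\sigma$-worlds over $[n]$, the following are equivalent.*

*(a) $\mu_n\approx P_{D,n}|_\sigma$ for some DA-MLN $D$.*

*(b) $\mu_n\approx T_\eta(P_{M,n}|_\sigma)$ for some MLN $M$ and some $\eta\in(0,1/2)$.*

*(c) $\mu_n\approx T_\eta\lambda_n$ for some samplable $(\lambda_n)$ and some $\eta\in(0,1/2)$.*

The proof occupies the next two subsections.

### 5.3 Every Noisy MLN Is a DA-MLN

**Proposition 3.** *Let $M$ be an MLN over a vocabulary $\tau$, and let $0<\eta<1/2$. There is a DA-MLN $D$ with $P_{D,n}|_\tau\approx T_\eta P_{M,n}$. Its formulas can be computed from those of $M$ alone.*

**Proof:** Expand the 0/1 truth value of $F_i$ in the spins of its atoms as $\sum_Jc_{i,J}\prod_{\alpha\in J}\alpha$. The coefficients are rational. Up to a constant, the exponent of $M$ is then

$$H(s)=\sum_i\sum_{J\ne\emptyset}w_ic_{i,J}\sum_{\bar a}\prod_{\alpha\in J}s_{\alpha(\bar a)}.$$

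Here $\bar a$ ranges over the groundings of $F_i$, and $s_e$ is the spin of the ground atom $e$. We read this expression as a polynomial in real variables $s_e$.

Let $v\ge1$ bound the arities in $\tau$ and the number of variables in each $F_i$. Put

$$\ell=4v+1,\qquad L=n^\ell,\qquad h=\tfrac12\log\tfrac{1-\eta}{\eta}.$$

For each $R\in\tau$, add a hidden predicate $R^*$ with $\ell$ extra arguments. For $e=R(\bar a)$, let $u_e$ be the mean spin of the $L$ atoms $R^*(\bar a,\bar z)$. The model $D$ has three kinds of formulas.

1. For each $R$, the formula $R^*(\bar x,\bar z)\Leftrightarrow R^*(\bar x,\bar z')$, with weight $\log3$.
2. For each $i$ and $J\neq\emptyset$, the formula $X_{i,J}\wedge(Pad_i(\bar x)\vee\neg Pad_i(\bar x))$, with weight $2^{|J|+1}w_ic_{i,J}$. Here $\bar x$ lists the variables of $F_i$, and $Pad_i$ is new. To form $X_{i,J}$, star each atom in $J$ and give it its own $\ell$ fresh variables. The formula says that the product of the spins of these starred atoms is $+1$.
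3. For each $R$, the formula $R(\bar x)\Leftrightarrow R^*(\bar x,\bar z)$, with weight $4h$.

The scaling-down factors are $L$, $L^{|J|}$ and $L$. In the second case, the maximum is attained at $Pad_i$ because $v<\ell$. Up to additive constants, the three kinds contribute

$$\frac{L\log 3}{2}\sum_eu_e^2,\qquad H(2u),\qquad h\sum_e\omega_e\,(2u_e),$$

where $\omega_e$ is the visible spin.

Write $\Phi(\omega,s)=H(s)+h\sum_e\omega_es_e$. Summing out the hidden atoms gives

$$P_{D,n}|_\tau(\omega)\propto\mathbb E\,e^{\Phi(\omega,2u)}.$$

In this expectation the $u_e$ are independent. Each has the law in (3) reweighted by $\exp(Lt^2\log 3/2)$.

Let $\varphi(t)=t^2\log 3/2-I(t)$. Its derivative $t\log3-\operatorname{artanh}t$ is strictly concave on $[0,1)$ and vanishes at $0$ and $1/2$. Also $\varphi''(1/2)=\log3-4/3<0$. Hence, for some $c>0$,

$$\varphi(t)\le\varphi(1/2)-c(|t|-1/2)^2\quad\text{on }[-1,1].$$

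Some possible value of $u_e$ lies within $1/L$ of $1/2$. By (3) and a union bound, the event

$$\mathcal G=\big\{\,\big||u_e|-\tfrac12\big|\le L^{-1/4}\text{ for all }e\,\big\}$$

fails with probability $O(n^vL^2)e^{-c\sqrt L}$.

Conditioned on $\mathcal G$, the signs $s_e$ of the $u_e$ are independent and uniform, by symmetry. The polynomial $\Phi$ has $O(n^v)$ terms, of bounded degree and with bounded coefficients. So on $\mathcal G$,

$$|\Phi(\omega,2u)-\Phi(\omega,s)|=O(n^vL^{-1/4})=o(1).$$

Moreover, $|\Phi|=O(n^v)$ everywhere, while $\sqrt L>n^{2v}$. The complement of $\mathcal G$ therefore contributes a vanishing fraction of the expectation. Uniformly in $\omega$, we obtain

$$P_{D,n}|_\tau(\omega)\propto(1+o(1))\sum_{s}e^{H(s)}\prod_e\frac{e^{h\omega_es_e}}{2\cosh h}.$$

Each factor in the product equals $1-\eta$ if $\omega_e=s_e$, and $\eta$ otherwise. Thus the sum is proportional to $T_\eta P_{M,n}(\omega)$. ∎

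### 5.4 Every DA-MLN Is a Noisy MLN

The first step is exact. It holds at every domain size and needs no additional predicates.

**Proposition 4.** *Let $D$ be a DA-MLN with at most $d$ atom occurrences per formula. Put $b=3^dB$, with $B$ as in (2). For every $0<\eta\le e^{-b}/5$ and every $n$, there is a strictly positive distribution $\lambda_n$ with $P_{D,n}=T_\eta\lambda_n$.*

**Proof:** The vector $\lambda_n=T_\eta^{-1}P_{D,n}$ has total mass 1. We must show that it is positive.

Let $E$ be the set of ground atoms, and let $H$ now denote the exponent of $D$. Write $\omega^S$ for $\omega$ with the atoms in $S$ flipped. Put $z=-\eta/(1-\eta)$, so that $|z|\le e^{-b}/4$. Inverting the noise on each atom gives, with a positive constant of proportionality,

$$\lambda_n(\omega)\propto\sum_{S\subseteq E}z^{|S|}e^{H(\omega^S)}.$$

Fix $\omega$. For $K\subseteq\Lambda\subseteq E$, define

$$Z_\Lambda(K)=\sum_{K\subseteq S\subseteq\Lambda}z^{|S|}e^{H(\omega^S)}.$$

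On subsets $S\subseteq\Lambda$, let $t_K(S)$ be the indicator of $K\subseteq S$, and write $t_j=t_{\{j\}}$. Note that $t_Kt_{K'}=t_{K\cup K'}$. For $j\in\Lambda$, let

$$\Delta_j(S)=H(\omega^{S\cup\{j\}})-H(\omega^{S\setminus\{j\}}).$$

Only ground formulas containing $j$ contribute to $\Delta_j$. Each contributes its scaled weight times a $[-1,1]$-valued function of at most $d$ indicators $t_e$. By inclusion–exclusion, the coefficient of $t_A$ in such a function has absolute value at most $2^{|A|}$. These bounds sum to at most $3^d$. By (2), we can therefore write $\Delta_j$ as a list of terms, each a multiple of some $t_A$, whose absolute coefficients have sum $\|\Delta_j\|\le b$.

Let $K\ne\emptyset$, and let $j$ be its least element in a fixed ordering of $E$. Removing $j$ from $S$ in the definition of $Z_\Lambda(K)$ gives

$$Z_\Lambda(K)=\sum_{S\subseteq\Lambda}z^{|S|}e^{H(\omega^S)}\Big[z\,(1-t_j)\,t_{K\setminus\{j\}}\,e^{\Delta_j}\Big](S).$$

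Expand $e^{\Delta_j}$ as a power series and multiply out, without collecting terms. The bracket becomes $\sum_m\gamma_mt_{K_m}$, and so

$$Z_\Lambda(K)=\sum_m\gamma_mZ_\Lambda(K_m),\qquad\sum_m|\gamma_m|=2|z|e^{\|\Delta_j\|}\le\tfrac12.\tag{5}$$

The maximum of $|Z_\Lambda(K)|$ over $K$ is positive, since $Z_\Lambda(\Lambda)\ne0$. By (5), it can be attained only at $K=\emptyset$. Therefore

$$Z_\Lambda(\emptyset)\ne0,\qquad|Z_\Lambda(K)|\le\tfrac12|Z_\Lambda(\emptyset)|\quad\text{for }K\ne\emptyset.\tag{6}$$

This argument applies to every $z\in[-e^{-b}/4,0)$. At $z=0$ we have $Z_\Lambda(\emptyset)=e^{H(\omega)}>0$. By continuity, $Z_\Lambda(\emptyset)>0$ on the whole interval. Taking $\Lambda=E$ proves the claim. ∎

**Proposition 5.** *In Proposition 4, let $\eta$ be rational. Then $\lambda_n\approx\lambda_n'$ for some samplable sequence $(\lambda'_n)$.*

**Proof:** Let $a\ge1$ bound the arities. Number the ground atoms $1,\dots,|E|$, where $|E|=O(n^a)$. Put

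$$\Lambda_j=\{1,\dots,j\},\qquad\rho_j(\omega)=Z_{\Lambda_j}(\{j\})/Z_{\Lambda_j}(\emptyset).$$

By (6), $|\rho_j|\le1/2$. Since $Z_{\Lambda_{j-1}}(\emptyset)=(1-\rho_j)Z_{\Lambda_j}(\emptyset)$, we have

$$\lambda_n(\omega)\propto W(\omega):=e^{H(\omega)}\prod_j\big(1-\rho_j(\omega)\big)^{-1}.$$

Also $|H|\le Bn^a$. So $|\log W|\le Cn^a$ for some integer $C$.

*An unbiased estimate of $\rho_j$.* Take $\Lambda=\Lambda_j$, and start at $K=\{j\}$ with sign $+1$. While $K\ne\emptyset$, form the expansion (5) and choose the term $m$ with probability $|\gamma_m|$. Move to $K_m$, and multiply the sign by that of $\gamma_m$. With the remaining probability, which is at least $1/2$, stop and return 0. On reaching $\emptyset$, return the sign.

The expected result, as a function of the starting set, satisfies the linear system (5) and equals 1 at $\emptyset$. The system is a contraction in the maximum norm, so it has only one such solution, namely $Z_\Lambda(K)/Z_\Lambda(\emptyset)$. The expected result from $\{j\}$ is therefore $\rho_j$.

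A step from a set with least element $i$ can be carried out as follows.

1. Continue with probability $2|z|e^{\|\Delta_i\|}$.
2. Choose $1$ or $-t_i$ with a fair coin.
3. Draw $k$ from the Poisson law with mean $\|\Delta_i\|$.
4. Draw $k$ terms of $\Delta_i$ independently, with probabilities proportional to their absolute coefficients.

This chooses each term of (5) with the required probability. The list for $\Delta_i$ has polynomially many terms.

*Finite precision.* The sampler has a coin of bias $e^{w_i}/(1+e^{w_i})$ for each weight of $D$. By Hoeffding's inequality, polynomially many tosses estimate all the weights to within $\delta=n^{-a-2}$, except with probability $O(e^{-n^{a+1}})$. We always clip weight estimates to a fixed interval containing the weights, probabilities to $[0,1]$, and estimates of $\rho_j$ to $[-1/2,1/2]$.

By the count that gave (2), an error of $\delta$ in the weights changes the coefficient list of each $\Delta_i$ by $O(\delta)$ in $\ell_1$ norm. The same is then true of $(\gamma_m)$. So the law of one step, including its sign, changes by $O(\delta)$ in total variation.

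Cut off the walk after $n$ steps, cut off the Poisson variables at $n$, and make all random choices to precision $2^{-n}$. One run now takes polynomial time. Its bias is $O(n\delta)+n^{O(1)}2^{-n}=O(n^{-a-1})$.

Averaging polynomially many runs gives every $\rho_j$ to within $O(n^{-a-1})$, except with probability $O(e^{-n^{a+1}})$. The estimated weights give $H(\omega)$ to within $O(\delta n^a)$. Outside the failure events, we thus obtain $\widehat W$ with

$$\log\widehat W=\log W(\omega)+O(1/n).$$

*The sampler.* Draw $\omega$ uniformly and compute $\widehat W$. Output $\omega$ with probability $\min(1,\widehat We^{-(C+1)n^a})$, and otherwise reject. This probability is rounded to a positive dyadic number with additive error at most $e^{-n^{a+1}}$, which needs polynomially many bits. The probability of outputting $\omega$ is

$$2^{-|E|}\Big[(1+o(1))\,W(\omega)e^{-(C+1)n^a}+O\big(e^{-n^{a+1}}\big)\Big].$$

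Since $W\ge e^{-Cn^a}$, the last term is negligible uniformly in $\omega$. The conditional law of the output is therefore $\approx\lambda_n$. Random relabeling preserves this, because $\lambda_n$ is invariant under relabeling. ∎

**Proof of Theorem 1:** For (a)⇒(c), apply Propositions 4 and 5 to the full vocabulary of $D$. Then delete the hidden predicates from the sampler's output.

For (c)⇒(b), let $a\geq 1$ bound the arities in $\sigma$, and apply Proposition 1 with $c=a+1$. Noise does not increase total variation distance. After noise, every world has probability at least $\eta^{O(n^a)}$. The additive error $e^{-n^{a+1}}$ is therefore a relative error $o(1)$.

For (b)⇒(a), apply Proposition 3 and take the marginal on $\sigma$. ∎

### 5.5 Properties

To identify the limits, we need an analogue of Proposition 4 for projective families. No formulas are available here, so we use exchangeability instead.

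**Proposition 6.** *Let $\nu$ be projective and non-extreme. For all sufficiently small $\eta>0$, there is a projective family $\nu'$ with $\nu_k=T_\eta\nu_k'$ for every $k$.*

**Proof:** The vectors $\nu'_k=T_\eta^{-1}\nu_k$ are consistent, invariant under relabeling and of total mass 1. We show that they are nonnegative when $\eta$ is below a threshold that does not depend on $k$.

Let $X$ be a random world on $\mathbb N$ with marginals $\nu_k$. It exists by Kolmogorov's extension theorem [13], and its law is invariant under pulling back along any injection $\mathbb N\to\mathbb N$. For a finite set $e$, let $X_e$ list the values of the ground atoms whose set of arguments is exactly $e$. This list has at most $q$ entries, where $q$ depends only on $\sigma$.

Fix $k$ and $e\subseteq[k]$. Consider three $\sigma$-fields:

* $\mathcal A$, generated by the $X_f$ with $f\not\subseteq e$;
* $\mathcal S$, generated by the $X_f$ with $f\not\subseteq[k]$;
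* $\mathcal B$, generated by the $X_f$ with $f\not\subseteq e$ and $f\subseteq e\cup(\mathbb N\setminus[k])$.

Then $\mathcal B\subseteq\mathcal S\subseteq\mathcal A$. There is a bijection from $\mathbb N$ to $e\cup(\mathbb N\setminus[k])$ that fixes $e$ pointwise. Hence $\Pr(X_e=x\mid\mathcal A)$ and $\Pr(X_e=x\mid\mathcal B)$ have the same law, and so the same $L^2$ norm. The second is an orthogonal projection of the first, so they are almost surely equal. Both therefore equal $\Pr(X_e=x\mid\mathcal S)$.

List the subsets of $[k]$ in order of non-increasing size. No set listed before $e$ is contained in $e$, so all earlier blocks are $\mathcal A$-measurable. It follows that the blocks $X_e$, $e\subseteq[k]$, are independent given $\mathcal S$.

By non-extremeness, every value of $X_e$ has probability at least $(\varepsilon/2)^q$ given any finite set of other atoms. By martingale convergence, the same bound holds given $\mathcal S$. Thus $\nu_k$ is a mixture of products of distributions on at most $q$ bits, in each of which every probability is at least $(\varepsilon/2)^q$.

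On at most $q$ bits, $T_\eta^{-1}$ tends to the identity as $\eta\to0$. For $\eta$ small in terms of $\varepsilon$ and $q$, it therefore keeps all these distributions nonnegative. It acts on products factor by factor and commutes with mixtures, so $\nu'_k\ge0$. ∎

**Theorem 2.** *The limits of DA-MLNs are exactly the non-extreme projective families. One list of formulas, depending only on $\sigma$, produces all of them as its weights vary. Such a family is the limit of a DA-MLN with computable weights if and only if it is limit-computable.*

**Proof:** By (2), flipping one atom changes the probability of a world by a factor of at most $e^B$. This inequality survives summing out other atoms and passing to the limit. So every limit is non-extreme. Projectivity, and limit-computability for computable weights, follow as in Proposition 2.

Conversely, use Proposition 6 to write $\nu=T_\eta\nu'$ with $\eta$ rational. If $\nu$ is limit-computable, then so is $\nu'$. Proposition 2 gives an MLN that converges to $\nu'$. Proposition 3 turns it into a DA-MLN that converges to $\nu$, and preserves computability of the weights. In neither step do the formulas depend on $\nu$. ∎

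**Corollary 2.** *Consider DA-MLNs with a propositional atom $Q$, whose weights are rational or rational multiples of $\log3$. It is undecidable whether $P_{D,n}(Q)$ converges. Even when convergence is promised, no algorithm finds a domain size beyond which $P_{D,n}(Q)$ is within $1/5$ of its limit.*

**Proof:** Let $S\subseteq\mathbb N$ be decidable in time polynomial in $n$. Apply Propositions 1 and 3, with unit weights and $\eta=1/4$, to the sampler that makes $Q$ true exactly when $n\in S$. This effectively produces a DA-MLN of the stated kind with

$$P_{D,n}(Q)=\tfrac14+\tfrac12\mathbf 1[n\in S]+o(1).$$

Given a Turing machine, let $S$ consist of the even $n$ such that it halts within $n$ steps. The marginal converges exactly when the machine never halts.

If we drop the word "even", the marginal always converges. Its limit is $3/4$ if the machine halts and $1/4$ otherwise. Evaluating it at a domain size as in the statement would decide halting. ∎

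## 6 Handling Evidence

Theorem 1 controls the probability of every single world. It therefore remains valid under conditioning, even on evidence that is very unlikely or that covers almost the whole domain.

**Corollary 3.** *Let $\mu_n=T_\eta\lambda_n$, with $(\lambda_n)$ samplable. There is a DA-MLN $D$ such that*

$$\sup_{\mathcal Y,\mathcal E}\big|\log P_{D,n}(\mathcal Y\mid\mathcal E)-\log\mu_n(\mathcal Y\mid\mathcal E)\big|\to0,$$

*where the query $\mathcal Y$ and the evidence $\mathcal E$ range over all sets of $\sigma$-worlds with $\mathcal Y\cap\mathcal E\ne\emptyset$.*

**Proof:** Take $D$ from Theorem 1. Summing over worlds shows that the two models give every nonempty event the same probability, up to a uniform factor $1+o(1)$. Apply this to $\mathcal Y\cap\mathcal E$ and to $\mathcal E$. ∎

This covers, for example, a generator that forms about $\sqrt n$ latent communities and then sets the atoms independently, with probabilities from a fixed finite subset of $(0,1)$. For such a source, one DA-MLN with fixed weights has vanishing loss in conditional log-likelihood. So the formalism itself does not force a loss of accuracy on large domains.

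## 7 Other Re-parameterizations

### 7.1 Summing the Connections

Mittal et al. suggest replacing the maximum in Definition 1 by a sum. This leaves the expressive power unchanged.

**Proposition 7.** *Theorems 1 and 2 also hold when $s_i$ is the sum of the numbers of connections.*

**Proof:** The sum is at least the maximum, so (2) and Propositions 4 and 5 still hold. In Proposition 3, the factor of each formula of the first kind is multiplied by a fixed integer. The other factors are multiplied by a fixed integer times $1+O(n^{v-\ell})$. Multiply the weights by these integers. Then $\Phi$ changes by $O(n^{2v-\ell})=o(1)$. ∎

### 7.2 A Formula That No Scaling Repairs

We now let the weight be an arbitrary nonnegative function of $n$. It may be chosen with full knowledge of the formula and the query.

The vocabulary has a binary predicate $C$, a unary predicate $A$, and propositional predicates $Q$ and $Q'$. Let $\mathrm{NAE}$ say that its three arguments do not all have the same truth value. For $i=1,2,3$, let $A_i$ be the majority of $A(x_i)$, $A(x_i')$ and $\neg A(x_i'')$. Define

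$$G=\big[Q\wedge\mathrm{NAE}(A(x_1),A(x_2),A(x_3))\big]\vee\big[\neg Q\wedge Q'\wedge\mathrm{NAE}(A_1,A_2,A_3)\big],$$

$$F=\Big[\big(C(y_1,z_1)\Leftrightarrow C(y_2,z_2)\big)\Leftrightarrow\big(C(y_3,z_3)\Leftrightarrow C(y_4,z_4)\big)\Big]\Leftrightarrow G.$$

Let $P_{n,w}$ be the distribution of the standard MLN $\{(F,w)\}$. Let $U_n=P_{n,0}$ be the uniform distribution.

The atoms of $C$ act as a switch. Either the weight has no effect, or it acts on $G$ strongly enough to detect whether the domain can be split exactly in half.

**Theorem 3.** *There is a sequence $\varepsilon_n\to0$ such that, for all $n$ and all $w\ge0$,*

$$(-1)^n\Big(P_{n,w}(Q)-\frac12\Big)\ \ge\ \frac1{50}\,d_{TV}(P_{n,w},U_n)-\varepsilon_n.$$

*Consequently, if $w_n\ge0$ and $P_{n,w_n}(Q)$ converges, then $d_{TV}(P_{n,w_n},U_n)\to0$.*

**Proof:** We may assume that $n$ is large. All error terms below are uniform in $w$, and we write $P=P_{n,w}$.

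Let $g$ and $m$ be the mean spins of $C$ and $A$. In terms of spins, majority is $(s_1+s_2+s_3-s_1s_2s_3)/2$, and NAE is $(1-s_1s_2-s_2s_3-s_1s_3)/2$. The mean spin of $G$ over its groundings is therefore $(1-3Y^2)/2$, where

$$Y=\begin{cases}m&\text{if }Q,\\ (m+m^3)/2&\text{if }\neg Q\wedge Q',\\ 1&\text{otherwise.}\end{cases}$$

The formula $F$ has 17 variables. With $\beta=wn^{15}/4$, the density of $P$ with respect to $U_n$ is

$$Z^{-1}\exp\big(\beta n^2g^4(1-3Y^2)\big).\tag{7}$$

*Step 1: lower bounds on $Z$.* Under $U_n$, the variables $g$ and $Y$ are independent, and $\mathbb EY^2\le\frac14+\frac3{4n}\le\frac13$. Jensen's inequality gives $\log Z\ge0$.

Next, keep only the worlds in which $C$ is everywhere true, $Q$ is true, and $A$ is one fixed set with $|m|\le1/n$. This gives

$$\log Z\ge(\beta-\log2)n^2-3\beta-n.\tag{8}$$

*Step 2: the switch is on or off.* Let $\mathrm{On}=\{\beta g^4\ge0.4\}$. Let $\mathrm{Off}=\{|g|\le n^{-3/4}\}$ if $\beta<3$, and let $\mathrm{Off}=\emptyset$ otherwise. These events are disjoint. By (3) and (7),

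$$\log P(g=t)\le n^2\big(\beta t^4-I(t)\big)-\log Z.$$

Every value $t$ outside the two events falls under one of the following cases.

* *$|t|>0.9$ and $\beta t^4<0.4$.* Here $I(t)\ge0.405$, so the bound is at most $-0.005n^2$.
* *$|t|\le0.9$ and $\beta\ge3$.* By (8), the bound is at most $-0.1\beta n^2+3\beta+n\le-0.3n^2+9+n$.
* *$0.2<|t|\le0.9$ and $\beta<3$.* The two bounds of Step 1 give $\log Z\ge t^4(\beta-\log2)n^2-2n$. So the bound is at most $n^2(t^4\log2-I(t))+2n\le-0.006\,t^2n^2+2n$.
* *$n^{-3/4}<|t|\le0.2$ and $\beta<3$.* The bound is at most $-0.38\,t^2n^2\le-0.38\sqrt n$.

There are $n^2+1$ possible values of $g$. Hence $P(\mathrm{On}\cup\mathrm{Off})=1-o(1)$.

If $\beta<3$, the exponent in (7) has absolute value at most $6/n$ on $\mathrm{Off}$. Also $U_n(\mathrm{Off})=1-o(1)$, by Chebyshev's inequality. So $P(\cdot\mid\mathrm{Off})$ is within $o(1)$ of $U_n$. For every $\beta$, it follows that

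$$d_{TV}(P,U_n)\le P(\mathrm{On})+o(1),\qquad P(Q)-\tfrac12=P(Q\cap\mathrm{On})-\tfrac12P(\mathrm{On})+o(1).\tag{9}$$

*Step 3: when the switch is on, $Q$ detects parity.* Fix a value of $g$ in $\mathrm{On}$, and put $\kappa=3\beta g^4\ge1.2$. Let $S$ be a sum of $n$ independent uniform spins. By (7),

$$P(Q\mid g)=\frac{2Z_1}{2Z_1+Z_2+e^{-\kappa n^2}},$$

where

$$Z_1=\mathbb E\,e^{-\kappa S^2},\qquad Z_2=\mathbb E\,e^{-\kappa S^2(1+S^2/n^2)^2/4}.$$

Let $p\ge1/(n+1)$ be the largest point probability of $S$. It is attained at $0$ for even $n$, and at $\pm1$ for odd $n$.

If $n$ is even, then

$$Z_1\ge p,\qquad Z_2\le p\sum_{j\in\mathbb Z}e^{-\kappa j^2}\le1.62p,\qquad e^{-\kappa n^2}\le0.08p.$$

So $P(Q\mid g)\ge2/3.7>0.52$.

If $n$ is odd, then

$$Z_1\le2.01\,p\,e^{-\kappa},\qquad Z_2\ge2p\,e^{-\kappa/3}.$$

So $2Z_1/Z_2\le2.01e^{-0.8}<0.91$, and $P(Q\mid g)<0.48$.

In both cases $(-1)^n(P(Q\mid g)-\frac12)\ge\frac1{50}$. Together with (9), this proves the inequality.

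Finally, suppose that $P_{n,w_n}(Q)$ converges. The even $n$ show that the limit is at least $1/2$, and the odd $n$ show that it is at most $1/2$. The left side of the inequality thus tends to 0, and so does the total variation distance. ∎

The theorem applies to every aggregation of the connections, and to adaptive weights [11] built from any basis functions, as long as the weight stays nonnegative.

It also applies to moment matching in the spirit of [15]. Suppose the weights hold the expected fraction of true groundings of $F$ at a fixed value in $(1/2,3/4)$. This fraction increases with $w$, and at $w=0$ it tends to $1/2$. So the weights are eventually positive, and the model stays away from $U_n$. Hence $P(Q)$ does not converge.

## 8 Conclusion and Future Work

With hidden predicates, scaling the weights by the number of connections has the same effect on the expressive power of Markov Logic as adding independent noise. The scaling excludes extreme limits and allows every other projective limit. It does not guarantee convergence. No other choice of nonnegative size-dependent weights can guarantee convergence for every formula while keeping the formula relevant.

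These results are asymptotic, and they concern representation rather than learning. The constructions behind Theorems 1 and 2 use hidden predicates of high arity, and they do not imply that the usual benchmark models misbehave. It remains to find the least arity at which convergence is undecidable, and to describe the limits that need no hidden predicates. Theorem 3 keeps the list of formulas fixed, so it also leaves open when convergence can be restored by adding formulas.

## References

[1] D. Aldous. Exchangeability and related topics. In *École d'Été de Probabilités de Saint-Flour XIII*. Springer, 1985.

[2] P. Beame, G. Van den Broeck, E. Gribkoff, and D. Suciu. Symmetric weighted first-order model counting. In *Proc. of PODS*, 2015.

[3] S. Chatterjee and P. Diaconis. Estimating and understanding exponential random graph models. *Annals of Statistics*, 41, 2013.

[4] F. Chen, F. Weitkämper, and S. Malhotra. Understanding domain-size generalization in Markov logic networks. In *Proc. of ECML PKDD*, 2024.

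[5] R. Fagin. Generalized first-order spectra and polynomial-time recognizable sets. In *Complexity of Computation*, SIAM-AMS Proceedings 7, 1974.

[6] G. Forsythe and R. Leibler. Matrix inversion by a Monte Carlo method. *Mathematical Tables and Other Aids to Computation*, 4, 1950.

[7] G. Gallavotti and S. Miracle-Solé. Correlation functions of a lattice system. *Communications in Mathematical Physics*, 7, 1968.

[8] N. Immerman. *Descriptive Complexity*. Springer, 1999.

[9] M. Jaeger. Lower complexity bounds for lifted inference. *Theory and Practice of Logic Programming*, 15, 2015.

[10] M. Jaeger and O. Schulte. A complete characterization of projectivity for statistical relational models. In *Proc. of IJCAI*, 2020.

[11] D. Jain, A. Barthels, and M. Beetz. Adaptive Markov logic networks: Learning statistical relational models with dynamic parameters. In *Proc. of ECAI*, 2010.

[12] O. Kallenberg. *Probabilistic Symmetries and Invariance Principles*. Springer, 2005.

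[13] O. Kallenberg. *Foundations of Modern Probability*, 2nd edition. Springer, 2002.

[14] V. Koponen. Domain size asymptotics for Markov logic networks. arXiv:2509.04192, 2025.

[15] O. Kuželka, Y. Wang, J. Davis, and S. Schockaert. Relational marginal problems: Theory and estimation. In *Proc. of AAAI*, 2018.

[16] S. Malhotra and L. Serafini. On projectivity in Markov logic networks. In *Proc. of ECML PKDD*, 2022.

[17] H. Mittal, A. Bhardwaj, V. Gogate, and P. Singla. Domain-size aware Markov logic networks. In *Proc. of AISTATS*, 2019.

[18] D. Poole, D. Buchman, S. M. Kazemi, K. Kersting, and S. Natarajan. Population size extrapolation in relational probabilistic modelling. In *Proc. of SUM*, 2014.

[19] M. Richardson and P. Domingos. Markov logic networks. *Machine Learning*, 62, 2006.

[20] B. Simon and R. Griffiths. The $(\phi^4)_2$ field theory as a classical Ising model. *Communications in Mathematical Physics*, 33, 1973.

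[21] A. Sly. Computational transition at the uniqueness threshold. In *Proc. of FOCS*, 2010.

[22] Y. Tousinejad and V. Koponen. Random coloured digraphs defined by a Markov logic network. arXiv:2606.23715, 2026.

[23] F. Weitkämper. Scaling the weight parameters in Markov logic networks and relational logistic regression models. arXiv:2103.15140, 2021.
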